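# Locality of Critical Clusters and the Number of Inverters to Retune in Linearized Microgrids with Uniform R/X and Droop Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**—Instability of a droop-controlled microgrid is commonly attributed to critical clusters, small groups of inverters that can be retuned while the rest of the system is left alone. This paper determines the networks for which that picture is correct. We use the linearized electromagnetic model with uniform $R/X$ ratio, droop ratio and power filter, in a parameter range where one threshold on the eigenvalues of a weighted Laplacian decides stability. Any number of passive buses is allowed. A radial microgrid with $u$ unstable modes can always be stabilized by lowering the gains of at most $2u$ inverters. Fewer than $u$ never suffice, and the factor 2 is optimal. If the network is planar, or more generally excludes a fixed complete graph as a minor, the number of inverters to retune is at most a constant times the number of eigenvalues above $1-\varepsilon$ times the threshold. The constant depends only on $\varepsilon$ and the excluded minor. When the gains have bounded spread, a group of bounded size also reproduces the largest eigenvalue to relative accuracy $\varepsilon$. For $\varepsilon<1/2$, both properties fail on every family of graphs with arbitrarily large complete minors.

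**Index Terms**—Critical clusters, droop control, Kron reduction, microgrids, small-signal stability.

## I. Introduction

Droop-controlled inverters can lose stability when the electrical distance between them is short. Nikolakakos *et al.* [1] traced such instabilities to tightly coupled groups of inverters, which they named critical clusters. The role of line dynamics in the effect was clarified in [2].

Gorbunov, Vorobev and Peng [3] gave the idea a spectral form. Under uniform $R/X$ and droop ratios, every eigenvalue of a weighted Laplacian above a threshold $\mu_{cr}$ produces an unstable mode. They proposed to locate the cluster from the eigenvector and to retune its members, and demonstrated this on four inverters. Applying the method to a large system presupposes that an instability is caused by few inverters, and that a few changes per unstable mode remove it. Neither follows from the decomposition.

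Later work has mainly addressed certification. A bus-wise test that estimates the largest eigenvalue within a factor of two is given in [4]. Plug-and-play certificates are developed in [5], and sufficient cluster-wise conditions for lossless networks in [6]. These results do not bound the number of inverters that an unstable system needs to have retuned.

Related questions have been studied for graphs. A lower bound on the number of modified nodes follows from eigenvalue interlacing, as is known in pinning control [7]. Eigenvalues of trees can be counted from the leaves to the root [8]. For bounded-degree graphs that can be cut into small pieces, the norm [9] and the spectral distribution [10] are determined locally. Excluded minors also give upper bounds on the low Laplacian eigenvalues [11]. A microgrid, however, contains passive buses. Eliminating them gives a dense matrix, which in general cannot be cut into small pieces at small cost.

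For the linearized uniform model of Section III, this paper makes the following contributions:

1. A radial microgrid with $u$ unstable modes requires between $u$ and $2u$ inverters to be retuned (Theorem IV.1).
2. In a network with an excluded minor, the number is at most a constant times the number of unstable and nearly unstable modes. The constant is independent of the size, reactances and gains. For a bounded spread of gains, every critical cluster contains a nearly critical one of bounded size (Theorem V.4).
3. For margins $\varepsilon<1/2$, excluding a minor is also necessary (Theorem VI.1). The nearly unstable modes must be counted even in planar networks (Section VI-B).

## II. Problem Statement

In the two-area system of [3], one mode is unstable, two inverters dominate it, and retuning one of them restores stability. Consider instead two groups of $n$ identical inverters, with identical lines joining each member of one group to each member of the other. The groups oscillate against each other in a mode whose eigenvalue is twice the next one. This can be the only unstable mode, and yet a fixed fraction of all inverters must be retuned to remove it. We wish to know which networks behave like the first example.

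The density of the reduced network does not decide this. If $n$ inverters feed one passive bus, the network is a tree, but its reduction is a complete graph. Any partition into small groups then cuts almost all of the coupling. Section V shows that coupling which spreads out through passive buses can be replaced, up to a small error, by a negative semidefinite term. It therefore contributes almost nothing to the largest eigenvalue.

## III. Modeling Approach

### A. The state-space model and its threshold

The network is a connected graph $G$ with line reactances $X_e>0$ and a common ratio $\rho=R/X$. Inverters occupy a set $\mathcal I$ of $v\ge2$ buses. The remaining buses are *passive*, with zero incremental injection. As in [3], [4], the model is linearized at the unloaded flat state.

Let $L$ be the Laplacian with weights $1/X_e$, and let $\mathcal B$ be its Kron reduction to $\mathcal I$, which is again a Laplacian. The frequency droop gains form $M=\operatorname{diag}(m_i)\succ0$, and the voltage droop gains are $m_i/k$. With time measured in units of $1/\omega_0$ and a common filter time constant $T$, the model of [3] reads

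$$
\begin{aligned}
&\dot\theta=\omega,\qquad T\dot\omega=-\omega-MI_d,\qquad T\dot V=-V+k^{-1}MI_q,\\
&\dot I_d=\mathcal BV-\rho I_d+I_q,\qquad \dot I_q=\mathcal B\theta-I_d-\rho I_q .
\end{aligned}\tag{1}
$$

In the variables $MI_d$ and $MI_q$, the network enters only through $M\mathcal B$, which is similar to
$$H=M^{1/2}\mathcal BM^{1/2}.$$
Hence, as shown in [3], each eigenvalue $\mu$ of $H$ contributes the five roots of

$$
p_\mu(\lambda)=k\lambda g^2\,[(\rho+\lambda)^2+1]+\mu g\,(k+\lambda)+\mu^2,\qquad g=1+T\lambda. \tag{2}
$$

The simple eigenvalue $\mu=0$ gives four stable roots and the trivial root due to a common angle shift, which we disregard. We assume throughout that

$$
2k\rho\ge1,\qquad 2\rho T\ge1,\qquad kT\ge2. \tag{3}
$$

The values $\rho=1.4$, $k=3$, $T=10$ used in [3], [4] satisfy (3). The threshold property is stated in [3] without proof, so we begin by establishing it.

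**Lemma III.1.** *Under (3), there is $\mu_{cr}>0$ such that $p_\mu$ is Hurwitz for $0<\mu<\mu_{cr}$, has imaginary roots for $\mu=\mu_{cr}$, and has exactly two roots in the open right half-plane for $\mu>\mu_{cr}$.*

*Proof.* For $\mu>0$ we have $p_\mu(0)>0$. At $\lambda=jw$ with $w>0$, put
$$a=\frac{\mu}{1+T^2w^2},\qquad \beta=Ta,\qquad c=2k\rho,\qquad Q=\beta^2-\beta+c .$$
Since $c\ge1$, we have $Q\ge(\beta^2+c)/2\ge\max\{\beta,c/2\}$. The real and imaginary parts of $p_\mu/g^2=0$ are
$$a(a+k)=w^2Q,\qquad kw^2=k(1+\rho^2)+a-\beta(2a+k).$$
Eliminating $w$ gives

$$
F(\beta):=\frac{k\beta^2/T+k^2\beta}{Q}+2\beta^2+(kT-1)\beta=kT(1+\rho^2), \tag{4}
$$

and
$$F'=\frac kT\,\frac{\beta(2c-\beta)}{Q^2}+k^2\,\frac{c-\beta^2}{Q^2}+4\beta+kT-1 .$$
The first term is at least $-2\beta$, because $k/T\le c$ and $Q^2\ge\beta c/2$. The second is at least $-k^2/(2c)\ge-kT/2$, because $(\beta^2+c)^2\ge8c(\beta^2-c)$. Thus $F'\ge2\beta$, and (4) has exactly one positive solution. It determines $a$, $w$ and a unique value $\mu_{cr}$ at which roots lie on the imaginary axis.

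For small $\mu$, the zero root of $p_0$ moves to $-\mu/(1+\rho^2)+O(\mu^2)$, so $p_\mu$ is Hurwitz. For large $\mu$, the roots are asymptotic to the fifth roots of $-\mu^2/(kT^2)$, exactly two of which have positive real part. Continuity of the roots completes the proof. ∎

Everything below uses only $H$ and this threshold property.

### B. Critical clusters and retuning

For $U\subseteq\mathcal I$, let $\mu(U)$ be the largest eigenvalue of the principal submatrix $H_U$, with $\mu(\emptyset)=0$. We call $U$ a *critical cluster* if $\mu(U)\ge\mu_{cr}$. Such a group fails to be stable even when all other inverters are replaced by infinite buses. Diagonal dominance gives $\mathcal B\preceq2\operatorname{diag}(\mathcal B_{ii})$, and hence the estimate used in [4]:

$$
\max_{i\in U}H_{ii}\le\mu(U)\le2\max_{i\in U}H_{ii}. \tag{5}
$$

To *retune* an inverter is to scale both of its droop gains by a common positive factor. We compare three numbers:

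- $u$, the number of eigenvalues of $H$ that are at least $\mu_{cr}$. This is the number of unstable modes, marginal ones included.
- $u_\varepsilon$, the number of eigenvalues that are at least $(1-\varepsilon)\mu_{cr}$, where $0<\varepsilon<1$.
- $r$, the smallest number of inverters whose retuning stabilizes the microgrid.

**Lemma III.2.** *Retuning a set $S$ can stabilize the microgrid if and only if $\mu(\mathcal I\setminus S)<\mu_{cr}$. In that case, any new gains with*

$$
0<m_i<\frac{\mu_{cr}-\mu(\mathcal I\setminus S)}{2\mathcal B_{ii}},\qquad i\in S, \tag{6}
$$

*are stabilizing. Moreover, $r\ge u$.*

*Proof.* The matrix $H_{\mathcal I\setminus S}$ does not depend on the gains in $S$. Interlacing gives the necessity of the condition and the bound $|S|\ge u$. Since $H\succeq0$, we have $\mu(\mathcal I)\le\mu(\mathcal I\setminus S)+\mu(S)$. By (5) and (6), this sum is below $\mu_{cr}$. ∎

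**Lemma III.3.** *For $\mu>0$, the number of inverters with $H_{ii}\ge\mu$ is at most $2/\varepsilon$ times the number of eigenvalues of $H$ that are at least $(1-\varepsilon)\mu$.*

*Proof.* Let these inverters form a set $S$ of size $n$, and let $D$ be the diagonal part of $H_S$. The matrix $D^{-1/2}H_SD^{-1/2}$ has trace $n$ and spectrum in $[0,2]$. If $t$ of its eigenvalues are at least $1-\varepsilon$, then $n\le2t+(1-\varepsilon)n$, so $t\ge\varepsilon n/2$. On a subspace of dimension $t$ we have $x^THx\ge(1-\varepsilon)x^TDx\ge(1-\varepsilon)\mu\|x\|^2$. ∎

## IV. Stabilization of Radial and Weakly Meshed Microgrids

**Theorem IV.1.** *For a radial microgrid with arbitrary reactances, gains and passive buses,*
$$u\le r\le2u .$$
*The upper bound is attained for every $u$. More generally, if deleting $\varphi$ buses leaves $G$ without cycles, then $r\le2(u+\varphi)$.*

*Proof.* Choose $0<\mu<\mu_{cr}$ so that $H$ has no eigenvalue in $[\mu,\mu_{cr})$. On the space of line flows $f$ whose injections $p$ vanish at the passive buses, define

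$$
Z(f)=\sum_eX_ef_e^2-\frac1\mu\sum_{i\in\mathcal I}m_ip_i^2 . \tag{7}
$$

Every flow is the sum of a potential flow and a circulation, and the two are orthogonal with respect to $Z$. The form is positive on circulations. On potential flows, the substitution $p=\mathcal B^{1/2}x$ gives
$$Z=x^T(\mathbf 1-\mu^{-1}\mathcal B^{1/2}M\mathcal B^{1/2})x,$$
where $\mathbf 1$ is the identity matrix. Thus the *index* of $Z$, its number of negative eigenvalues, is the number of eigenvalues of $H$ above $\mu$. This also holds when some gains are zero.

Say that an inverter is *frozen* when its gain is set to zero. By Lemma III.2, it suffices to make $Z$ nonnegative by freezing at most $2u$ inverters.

Root the tree. For a bus $z$, allow arbitrary injections at the inverters in its subtree, and let their sum be withdrawn at $z$. The resulting form satisfies

$$
Z_z(p)=\sum_{y\text{ child of }z}\Big[Z_y(p^y)+X_{yz}\Big(\sum_ip^y_i\Big)^2\Big]-\frac{m_z}{\mu}p_z^2 . \tag{8}
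$$

Here $p^y$ is the part of $p$ in the subtree of $y$, and the last term is absent if $z$ is passive. The summands involve disjoint variables, so their indices add up to the index $d(z)$ of $Z_z$. The summand of a child $y$ has index at most $d(y)$.

We claim that if $d\le1$ throughout the subtree of $z$, then freezing at most one inverter makes $Z_z$ nonnegative. Indeed, at most one summand in (8) has a negative direction. If it is the last one, freeze $z$. Otherwise, apply the claim inductively to the corresponding child.

We now use induction on the index $u$, the case $u=0$ being trivial. If $d\le1$ everywhere, one inverter suffices, because $Z$ is a restriction of the form at the root. Otherwise, take a deepest bus $z$ with $d(z)\ge2$. Exactly $d(z)$ summands in (8) have a negative direction. By the claim, freezing at most $d(z)$ inverters makes $Z_z$ nonnegative.

Let $Z'$ be the form of the inverters outside this subtree, with their net injection also withdrawn at $z$. Then $Z$ is the restriction of $Z_z\oplus Z'$ to the hyperplane $\sum_ip_i=0$, so
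$$u\ge d(z)+\operatorname{ind}Z'-1 .$$
After the freezing, the index is at most $\operatorname{ind}Z'$. It has fallen by at least $d(z)-1\ge d(z)/2$, which completes the induction.

For sharpness, take $u$ pairs of identical inverters with $m/X=1.5\mu_{cr}$ inside each pair, and join the pairs into a chain by sufficiently long lines. There are $u$ unstable modes, and each of the $2u$ inverters is a critical cluster by itself.

For the last statement, freeze the inverters on the $\varphi$ chosen buses, and add a fictitious frozen inverter to each chosen bus that is passive. Each addition enlarges the flow space by one dimension, so it raises the index by at most one. Now split every chosen bus into one frozen leaf per incident line. This changes neither the flow space nor $Z$, and produces a forest. Applying the radial result to its components gives the bound. ∎

**Remark.** Changing one reactance, like changing one gain, is a rank-one modification of (7). No combination of fewer than $u$ such actions can stabilize a microgrid. On a radial network, retuning alone is therefore within a factor of two of the best combination of retuning and line changes.

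## V. Localization Theory for Meshed Microgrids

A graph has a $K_q$ *minor* if it contains $q$ disjoint connected vertex sets that are pairwise joined by an edge. Planar graphs have no $K_5$ minor. The condition is imposed on the physical network $G$, while the reduced network may be complete.

### A. Coupling through passive buses

We use the random-walk description of electrical networks [12]. Put $c_{yz}=1/X_{yz}$ and $c_y=\sum_zc_{yz}$. The walk moves from a passive bus $y$ to $z$ with probability $c_{yz}/c_y$, and stops at the first inverter bus. Let $\phi_i(z)$ be the probability that a walk started at $z$ stops at $i$. Then $L\phi_i$ vanishes at the passive buses, and $\mathcal B_{ij}=\phi_i^TL\phi_j$.

A *transit* is a walk $\gamma=(z_0,\dots,z_n)$ between two different inverter buses whose intermediate buses are all passive. Its weight is
$$\nu(\gamma)=\frac{c_{z_0z_1}\cdots c_{z_{n-1}z_n}}{c_{z_1}\cdots c_{z_{n-1}}},$$
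which is unchanged by reversal. The transits from $i$ to $j$ have total weight $\sum_zc_{iz}\phi_j(z)=|\mathcal B_{ij}|$. Hence those starting at $i$ have total weight $\mathcal B_{ii}$, as do those ending at $i$.

For $P\subseteq\mathcal I$ and $0<\delta\le1/2$, define
$$\phi_P=\sum_{i\in P}\phi_i,\qquad b(P)=\sum_{i\in P}\mathcal B_{ii},\qquad R_P=\{z:\phi_P(z)>\delta\}.$$
The inverter buses in $R_P$ are exactly those of $P$. The next lemma holds on every network.

**Lemma V.1.** *Let a set $J\subseteq\mathcal I$ be partitioned into parts. There is a positive semidefinite matrix $\Delta$ on $J$ with nonnegative entries such that:*

(a) *For each part $P$, $\sum_{i,j\in P}\Delta_{ij}\le2\delta\,b(P)$.*

(b) *For $i\in P$ and $j\in P'\ne P$, the number $|\mathcal B_{ij}+\Delta_{ij}|$ is at most the weight of the transits from $i$ to $j$ that stay in $R_P\cup R_{P'}$.*

(c) *The transits that meet $R_P$ have total weight at most $2b(P)/\delta$.*

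*Proof.* For $i\in P$, let $\tilde\phi_i(z)$ be the probability that the walk from $z$ stays in $R_P$ throughout and stops at $i$. Then $L\tilde\phi_i$ is zero at the passive buses of $R_P$ and nonpositive outside $R_P$. The function $\zeta_i=\phi_i-\tilde\phi_i$ is nonnegative and vanishes on $\mathcal I$, so $\zeta_i^TL\phi_j=0$.

Set $\Delta_{ij}=\zeta_i^TL\zeta_j$. This matrix is positive semidefinite, and
$$\Delta_{ij}=-\zeta_i^TL\tilde\phi_j\ge0,\qquad \mathcal B_{ij}+\Delta_{ij}=\tilde\phi_i^TL\tilde\phi_j .$$

(a) The function $\tilde\phi_P=\sum_{i\in P}\tilde\phi_i$ has the least energy among functions equal to 1 on $P$ and 0 outside $R_P$. Another such function is $f/(1-\delta)$, where $f=\max\{\phi_P-\delta,0\}$. Comparing differences along each line gives
$$f^TLf\le f^TL\phi_P=(1-\delta)\,\phi_P^TL\phi_P .$$
Therefore $\tilde\phi_P^TL\tilde\phi_P\le\phi_P^TL\phi_P/(1-\delta)$. Since $\phi_P^TL\phi_P\le b(P)$, the difference of the two energies is at most $2\delta\,b(P)$. This difference is the sum in (a).

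(b) Since $\tilde\phi_j$ vanishes on $P$,
$$-\tilde\phi_j^TL\tilde\phi_i=\sum_{y\in R_P,\;z\notin R_P}\tilde\phi_i(y)\,c_{yz}\,\tilde\phi_j(z).$$
Expand both probabilities into walks, and reverse the walk from $y$ to $i$. Each term is the weight of a transit from $i$ to $j$ that first leaves $R_P$ at $z$ and stays in $R_{P'}$ from then on. No transit is counted twice.

(c) The transits starting in $P$ have weight $b(P)$. Consider the walks that start at an inverter outside $P$ and reach $R_P$ before any further inverter outside $P$. Cut them at their first visit to $R_P$, and let $\alpha$ be the total weight of these initial segments. Their continuations have total weight $\alpha$, of which at least $\delta\alpha$ belongs to transits ending in $P$. Thus $\alpha\le b(P)/\delta$, and $b(P)+\alpha\le2b(P)/\delta$. ∎

### B. Cutting a mode into clusters

Topology enters through the separator theorem of Lee [13, Theorem 1.1]. Take $n$ connected vertex sets in a graph with no $K_q$ minor, and suppose their intersection graph has $e$ edges. Then at most $C_q\sqrt e$ of the sets can be deleted so that every remaining component has at most $2n/3$ members. Here $1\le C_q=O(q^3\sqrt{\log q})$. We iterate this theorem in the manner of Lipton and Tarjan [14].

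**Lemma V.2.** *Let $G$ have no $K_q$ minor, and let $0<\delta<1$. Consider finitely many connected vertex sets with positive weights, each of which meets sets of total weight at most $D$, itself included. One can discard at most a fraction $\delta$ of the total weight so that every component of the remaining intersection graph has weight at most $(48C_q/\delta)^2D$.*

*Proof.* Replace each set of weight $w$ by $\lfloor Nw\rfloor$ copies, with $N$ so large that this number is always at least $Nw/2$. The intersection graph of the copies has degrees at most $ND$.

Put $\sigma=(24C_q/\delta)^2ND$. While some component has $n>\sigma$ members, apply the separator theorem to it and charge each member $C_q\sqrt{ND/n}$. The sizes of the successive components containing a given copy fall by a factor of at least $3/2$. Its total charge is therefore at most $6C_q\sqrt{ND/\sigma}=\delta/4$. Hence at most a fraction $\delta/4$ of the copies is deleted.

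Discard every set that has lost more than half of its copies. These sets carry at most a fraction $\delta$ of the weight. Every other set of weight $w$ retains at least $Nw/4$ copies, so each remaining component has weight at most $4\sigma/N$. ∎

Write $\langle A,B\rangle=\operatorname{tr}AB$, and let $\kappa=\max_im_i/\min_im_i$ be the spread of the gains. With a sufficiently large absolute constant $C$, put

$$
s(\varepsilon,q)=\exp\!\big[C\varepsilon^{-1}(\varepsilon^{-1}+\ln q)\big]. \tag{9}
$$

**Theorem V.3.** *Let $G$ have no $K_q$ minor, and let $s=s(\varepsilon,q)$. Suppose that $H_{ii}\le\mu$ on a set $U\subseteq\mathcal I$, and let $Y\succeq0$ be a matrix indexed by $U$. Then $U$ has a partition such that*

$$
\sum_P\langle H_P,Y_P\rangle\ge\langle H_U,Y\rangle-\varepsilon\mu\operatorname{tr}Y, \tag{10}
$$

*and every part satisfies $\operatorname{tr}Y_P\le s\max_iY_{ii}$ and $|P|\le\kappa s$.*

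*Proof.* Indices with $Y_{ii}=0$ can be made singletons, so assume there are none. Put $\eta=\varepsilon/4$, $W=\mu^{-1}M_U^{1/2}YM_U^{1/2}$ and $a_i=\sqrt{W_{ii}}$. Then
$$|W_{ij}|\le a_ia_j,\qquad \mathcal B_{ii}a_i^2\le Y_{ii}.$$
We must show that dropping the terms between different parts lowers $\langle\mathcal B_U,W\rangle$ by at most $4\eta\operatorname{tr}Y$.

*Step 1: comparable amplitudes.* Sort the indices into classes by the value of $\lfloor\eta\ln a_i+\xi\rfloor$, where $\xi$ is uniform on $[0,1]$. Two indices are separated with probability at most $\eta|\ln(a_i/a_j)|$. Since $ab|\ln(a/b)|\le(a^2+b^2)/2$, the expected loss is at most
$$\eta\sum_i\mathcal B_{ii}a_i^2\le\eta\operatorname{tr}Y .$$
Fix a value of $\xi$ for which the loss is no larger. It remains to partition each class $J$ with loss at most $3\eta\Omega$, where $\Omega=\operatorname{tr}Y_J$.

We may multiply $Y$ and $W$ by a common constant, and $L$ and $W$ by reciprocal constants. We can thus assume $\max_JY_{ii}=1$ and $\min_Ja_i=1$. On $J$ we then have
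$$1\le a_i^2\le\Lambda:=e^{2/\eta},\qquad \mathcal B_{ii}\le Y_{ii}\le1 .$$

*Step 2: choice of scale.* From now on, consider only transits with both ends in $J$. For a transit from $i$ to $j$, put $\hat\nu=a_ia_j\nu$. Then $\nu\le\hat\nu\le\Lambda\nu$, and the total of $\hat\nu$ is at most $\sum_J\mathcal B_{ii}a_i^2\le\Omega$.

Define the *congestion* of a transit as the $\nu$-weight of all transits that share a bus with it. Put
$$\delta=\frac{\eta}{4\Lambda},\qquad A=3\Big(\frac{48C_q}{\delta}\Big)^2,\qquad D_t=\Big(\frac{4A}{\delta}\Big)^t .$$
The intervals $(D_t,D_{t+1}]$ are disjoint. For some integer $0\le t<\lceil1/\eta\rceil$, the transits with congestion in this interval therefore have $\hat\nu$-weight at most $\eta\Omega$. Fix such a $t$.

*Step 3: the partition.* Form a weighted family from:

- the vertex sets of the transits with congestion at most $D_t$, weighted by $\nu$, with the weights of equal sets added;
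- the singletons $\{i\}$ for $i\in J$, with weights $Y_{ii}$.

The total weight is at most $2\Omega$. A transit meets exactly two singletons, and the transits containing $i$ have weight at most $2\mathcal B_{ii}\le2Y_{ii}$. Hence every member of the family meets weight at most $3D_t$.

Apply Lemma V.2. Put two inverters in the same part when their singletons remain and lie in the same component. Each discarded singleton forms a part by itself. Then
$$b(P)\le\operatorname{tr}Y_P\le AD_t .$$
If a transit of congestion at most $D_t$ joins different parts, then either its vertex set or one of its ends was discarded. Such transits have $\nu$-weight at most $4\delta\Omega$, and so $\hat\nu$-weight at most $\eta\Omega$.

*Step 4: the remaining coupling.* Apply Lemma V.1 to this partition. Since $\Delta$ and $W$ are positive semidefinite, (a) and (b) give
$$\langle\mathcal B_J,W_J\rangle\le\langle\mathcal B_J+\Delta,W_J\rangle\le\sum_P\langle\mathcal B_P,W_P\rangle+2\delta\Lambda\Omega+\sum_\gamma\hat\nu(\gamma).$$
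The last sum runs over the transits that join different parts $P,P'$ and stay in $R_P\cup R_{P'}$. By (c), each has congestion at most $4AD_t/\delta=D_{t+1}$. Steps 2 and 3 bound the sum by $2\eta\Omega$. Since $2\delta\Lambda\le\eta$, the loss is at most $3\eta\Omega$. This proves (10).

Finally, $Y_{ii}$ is proportional to $a_i^2/m_i$, so $Y_{ii}\ge1/(\kappa\Lambda)$ on $J$. Hence $|P|\le\kappa\Lambda AD_t$. Both bounds on the parts follow from
$$\ln(\Lambda AD_t)=O\big(\eta^{-1}(\eta^{-1}+\ln q)\big).\qquad∎$$

### C. Size of clusters and number of retuned inverters

We can now prove the main result.

**Theorem V.4.** *Let $G$ have no $K_q$ minor, and let $0<\varepsilon<1$. For arbitrary reactances, gains and passive buses:*

(i) *Every set $U$ of inverters contains a set $P$ with $|P|\le\kappa\,s(\varepsilon,q)$ and $\mu(P)\ge(1-\varepsilon)\mu(U)$.*

(ii) *Regardless of $\kappa$,*
$$u\le r\le\frac{6\,s(\varepsilon/2,q)}{\varepsilon}\,u_\varepsilon .$$

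*Proof.* (i) Apply Theorem V.3 with $\mu=\mu(U)$ and $Y=\psi\psi^T$, where $\psi$ is a unit leading eigenvector of $H_U$. This gives
$$\sum_P\psi_P^TH_P\psi_P\ge(1-\varepsilon)\mu(U)\sum_P\|\psi_P\|^2,$$
so one of the parts has the required Rayleigh quotient.

(ii) Write $s'=s(\varepsilon/2,q)$. Let $S_0=\{i:H_{ii}\ge\mu_{cr}\}$ and $U=\mathcal I\setminus S_0$. Lemma III.3 gives $|S_0|\le2u_\varepsilon/\varepsilon$. By (5), the matrix $\hat H=H_U/\mu_{cr}$ has spectrum in $[0,2]$. Consider the semidefinite program

$$
\min\ \sum_{i\in U}t_i\quad\text{subject to}\quad t\ge0,\qquad \hat H\preceq(1-\varepsilon/2)\mathbf 1+\operatorname{diag}(t). \tag{11}
$$

It is strictly feasible. By duality, its value equals $\langle\hat H-(1-\varepsilon/2)\mathbf 1,Y\rangle$ for some $Y\succeq0$ with all $Y_{ii}\le1$.

Apply Theorem V.3 to $Y$ with $\mu=\mu_{cr}$ and accuracy $\varepsilon/2$. Let $Y'$ be the block-diagonal matrix with blocks $Y_P$. Then $0\preceq Y'\preceq s'\mathbf 1$ and $\operatorname{tr}Y'=\operatorname{tr}Y$. For an optimal $t$ we obtain
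$$\sum_it_i\le\langle\hat H-(1-\varepsilon)\mathbf 1,Y'\rangle\le2s'u_\varepsilon .$$
The last step holds because $\hat H-(1-\varepsilon)\mathbf 1$ has at most $u_\varepsilon$ positive eigenvalues, each at most 2.

The set $S_1=\{i:t_i\ge\varepsilon/2\}$ therefore has at most $4s'u_\varepsilon/\varepsilon$ elements. The constraint in (11) gives $\mu(U\setminus S_1)<\mu_{cr}$. By Lemma III.2, retuning $S_0\cup S_1$ stabilizes the microgrid. ∎

The constant (9) is large. When the reduced network is itself planar, a much smaller one follows from Baker's layering technique [15] and a quadratic partition of unity.

**Theorem V.5.** *If the graph of $\mathcal B$ is planar, for instance if $G$ is planar and has no passive buses, then $r\le20\,u_\varepsilon/\sqrt\varepsilon$.*

*Proof.* By [16], the vertices can be assigned integer layers $\ell_i$, differing by at most one along each edge, so that some tree decomposition has at most three vertices of each layer in each bag. Put
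$$n=\lceil\pi/\sqrt{8\varepsilon}\rceil,\qquad \chi_1(i)=\cos\frac{\pi\ell_i}{2n},\qquad \chi_2(i)=\sin\frac{\pi\ell_i}{2n}.$$
Each component of the support of $\chi_a$ lies in $2n-1$ consecutive layers. The support therefore has a tree decomposition with bags of size at most $3(2n-1)$.

Call a connected subset $P$ of this support *bad* if $\mu(P)\ge(1-\varepsilon)\mu_{cr}$. The bags meeting a bad set form a subtree. Bad sets with disjoint subtrees are disjoint and nonadjacent, so by interlacing at most $u_\varepsilon$ of these subtrees are pairwise disjoint.

Repeatedly select a subtree whose top node is deepest, and remove all subtrees containing that node. The selected subtrees are disjoint, so at most $u_\varepsilon$ bags meet every bad set. Let $S$ be the union of these bags for $a=1,2$. Then $|S|\le6(2n-1)u_\varepsilon\le20u_\varepsilon/\sqrt\varepsilon$.

For each edge $ij$, the number $c=\sum_a\chi_a(i)\chi_a(j)$ lies in $[1-\varepsilon,1]$, and $x_i^2+x_j^2-2cx_ix_j\ge c(x_i-x_j)^2$. For $x\ne0$ vanishing on $S$, it follows that
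$$(1-\varepsilon)\,x^T\mathcal Bx\le\sum_a(\chi_ax)^T\mathcal B(\chi_ax)<(1-\varepsilon)\mu_{cr}\,x^TM^{-1}x .$$
Thus $\mu(\mathcal I\setminus S)<\mu_{cr}$. ∎

### D. Procedure for stabilizing critical clusters

The proofs give the following procedure:

1. Compute $\mu_{cr}$ from (4), and form $H$.
2. For a radial network, select $S$ by the recursion (8). Otherwise, solve (11) and take $S=S_0\cup S_1$.
3. Lower the gains in $S$ until (6) holds.

The result is stable on every network. The topology is needed only to bound $|S|$.

**Remark.** Under the assumptions of Theorem V.4, the eigenvector inspection of [3] is also justified, provided that the nearly unstable modes are included. With $U$, $\hat H$ and $s'$ as in the proof, let $\Pi$ project onto the eigenvectors of $\hat H$ with eigenvalues at least $1-\varepsilon$. Then $\hat H\preceq(1-\varepsilon)\mathbf 1+2\Pi$. By (i), every critical cluster in $U$ contains a set $P$ with $|P|\le\kappa s'$ and $\operatorname{tr}\Pi_P\ge\varepsilon/4$. It therefore contains an inverter with participation $\Pi_{ii}\ge\varepsilon/(4\kappa s')$, however large the system is.

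## VI. Limits of Locality and Validation

### A. Necessity of the topological condition

**Theorem VI.1.** *Let $0<\varepsilon<1/2$ and $\alpha=1/2-\varepsilon$. On every connected graph with a $K_{2n}$ minor there is a microgrid with equal gains such that $u=u_\varepsilon=1$, $r>\alpha n$, and $\mu(P)<(1-\varepsilon)\mu_{cr}$ whenever $|P|\le2\alpha n$.*

*Proof.* First take the complete bipartite graph $K_{n,n}$ with unit reactances and a common gain $m$. Choose $m$ so that $\mu_{cr}=(2-\alpha)mn$. Then
$$(1-\varepsilon)\mu_{cr}>(1+\alpha)mn .$$
The largest eigenvalue of $H$ is $2mn$, and all others are at most $mn$. Hence $u=u_\varepsilon=1$.

A nonempty set with $a$ inverters on one side and $b$ on the other has $\mu(P)=m(n+\sqrt{ab})$. If $a+b\le2\alpha n$, this is at most $(1+\alpha)mn$. If the set omits at most $\alpha n$ inverters, then $ab\ge(1-\alpha)n^2$, so $\mu(P)>\mu_{cr}$. This proves the assertions for $K_{n,n}$, with strict inequalities.

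In the given graph, place one inverter in each of the $2n$ connected sets forming the minor. For each edge of $K_{n,n}$, give unit reactance to one line joining the corresponding sets. Give reactance $\xi$ to the lines inside the sets, and $1/\xi$ to all other lines. As $\xi\to0$, potentials of bounded energy become constant on each set. By the Dirichlet principle, $\mathcal B$ converges to the Laplacian of $K_{n,n}$. The strict inequalities persist for small $\xi$. ∎

Theorems V.4 and VI.1 together give the characterization.

**Corollary VI.2.** *Fix $0<\varepsilon<1/2$ and a family of connected graphs, with reactances, gains and inverter positions unrestricted. The following are equivalent:*

1. *The ratio $r/u_\varepsilon$ is bounded over all unstable microgrids on these graphs.*
2. *Every microgrid with equal gains on these graphs has a set $P$ of uniformly bounded size with $\mu(P)\ge(1-\varepsilon)\mu(\mathcal I)$.*
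3. *For some $q$, no graph of the family has a $K_q$ minor.*

For $\varepsilon>1/2$ the topology is irrelevant. By (5), single inverters satisfy statement 2, and it suffices to retune those with $H_{ii}\ge\mu_{cr}/2$. Lemma III.3 then gives $r\le2u_\varepsilon/(2\varepsilon-1)$ on every network.

### B. The margin cannot be dropped

**Theorem VI.3.** *For every $n\ge3$ there is a planar microgrid with $2n$ identical inverters such that $r>n/8$, while $u=u_\varepsilon=1$ for all $\varepsilon\le1/(48n^2)$.*

*Proof.* Join passive buses $y_1,\dots,y_n$ in a ring by lines of reactance $\xi=n^{-2}$. For each $j$, add a path $y_j,a_j,b_j,y_{j+1}$ of unit reactances, with inverters at $a_j$ and $b_j$. Choose the common gain so that $\mu_{cr}=m(3-\xi/16)$.

Write $x_{a_j}=\sigma_j+t_j$ and $x_{b_j}=\sigma_j-t_j$. Let $E$ be the cyclic shift, $L_0=(\mathbf 1-E)(\mathbf 1-E)^T$, and $\|f\|_*^2=f^T(2\cdot\mathbf 1+L_0/\xi)^{-1}f$. Eliminating the ring gives
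$$3\|x\|^2-x^T\mathcal Bx=4\|\sigma\|^2+\|(\mathbf 1+E)\sigma+(\mathbf 1-E)t\|_*^2 .$$
The nonzero eigenvalues of $L_0$ exceed $2\xi$. Denoting by $t^\circ$ the vector $t$ minus its mean, we get
$$\tfrac\xi2\|t^\circ\|^2\le\|(\mathbf 1-E)t\|_*^2\le\xi\|t^\circ\|^2,\qquad \|(\mathbf 1+E)\sigma\|_*^2\le2\|\sigma\|^2 .$$
On the hyperplane $\sum_jt_j=0$, the inequality $\|f+f'\|_*^2\ge\frac12\|f\|_*^2-\|f'\|_*^2$ yields
$$3\|x\|^2-x^T\mathcal Bx\ge2\|\sigma\|^2+\tfrac\xi4\|t\|^2\ge\tfrac\xi8\|x\|^2 .$$
The second largest eigenvalue of $H$ is thus at most $m(3-\xi/8)<(1-\varepsilon)\mu_{cr}$.

Now suppose at most $n/8$ inverters are retuned. Take $\sigma=0$, and let $t$ be the indicator of the untouched pairs. Then $\|t^\circ\|^2\le\|t\|^2/8=\|x\|^2/16$, so $x^T\mathcal Bx\ge(3-\xi/16)\|x\|^2$. The untouched inverters still form a critical cluster. ∎

Deleting the $n$ ring buses removes all cycles. This example therefore also shows that the linear dependence on $\varphi$ in Theorem IV.1 is necessary.

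The factor $\kappa$ in Theorem V.4(i) is necessary as well when $\varepsilon<1/2$. Take a star with unit reactances, $n$ leaves of gain 1 and a center of gain $1/n$, so that $\kappa=n$. The center together with $t$ leaves has $\mu(P)=1+\sqrt{t/n}$. Accuracy $\varepsilon$ then requires $t\ge(1-2\varepsilon)^2\kappa$.

### C. The two-area system

For $\rho=1.4$, $k=3$ and $T=10$, equation (4) gives $\beta\approx2.546$ and $\mu_{cr}\approx1.96$. The value reported in [3] is 1.97.

The four-inverter chain of [3] corresponds approximately to $m/X_{12}=0.5$, $m/X_{23}=0.1$ and $m/X_{34}=1$, with $m=3\%$. Its largest eigenvalue is 2.06, and the pair $\{3,4\}$ alone gives 2.05. Since $\mu(\{1,2,4\})\approx1.05$, we have $u=r=1$. Formula (6) certifies every $m_3\le1.2\%$, which includes the setting $m_3=1\%$ simulated in [3].

## VII. Conclusion

For the linearized uniform model under (3), the locality of critical clusters is a property of the physical network graph. A radial microgrid needs at most two retuned inverters per unstable mode. For margins below one half, a family of meshed networks admits a bounded number per unstable or nearly unstable mode exactly when it excludes a complete minor. This covers all planar layouts with any number of passive buses, although their reduced networks may be dense.

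Two limitations remain. The constant in Theorem V.4 is exponential in $\varepsilon^{-2}$, so that theorem establishes independence of system size but does not give a practical numerical bound. Theorem VI.3 forces only growth of order $\varepsilon^{-1/2}$ in the number of retuned inverters, and the true rate is open. Non-uniform $R/X$ or droop ratios and loaded operating points are not covered.
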